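# Note

Claude

*Autonomous unpublished manuscript*

# W. Li's Strong Uniqueness Theorem and the Modulus of Convexity

The modulus of convexity of a normed space $X$ is the nondecreasing function
$$\delta_X(\varepsilon):=\inf\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\geq\varepsilon\},\qquad 0<\varepsilon\leq2 .$$
Throughout, $X$ is $\mathbb R^n$, $n\geq2$, with some norm. Thus $\delta_X$ is positive if $X$ is strictly convex, and vanishes near $0$ if $X$ is polyhedral. A vector $f$ acts as the functional $x\mapsto f^Tx$, with norm $\|f\|_*$. We write $\dim$ for Hausdorff dimension, and "null" refers to Lebesgue measure.

Given an $r\times n$ matrix $B$ and $c\in\mathbb R^r$, put $K:=\{x:Bx\leq c\}$. Let $d(z,K)$ be the distance from $z$ to $K$, and $P_K(z)$ the set of points at which it is attained. We call $B$ *sharp* if there is $\beta>0$ such that, for every $c$ with $K\neq\emptyset$,
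$$\|z-x\|\geq d(z,K)+\beta\, d(x,P_K(z))\qquad\text{for }x\in K,\ z\in X.\tag{1}$$
Let $\mathcal E_r(X)\subset\mathbb R^{r\times n}$ be the set of matrices that are not sharp.

Li [7] deduced from Hoffman's error bound [2] that $\mathcal E_r(X)$ is empty when $X$ is polyhedral, and from (1) that $P_K$ is Lipschitz with constant $2/\beta$. For every other norm $\mathcal E_r(X)$ is nonempty (see the final Remarks). We ask how far from polyhedral $X$ can be if a null set of matrices may be discarded. It turns out that $X$ can be uniformly convex, up to a definite limit. For instance, if $n\geq3$, there is a norm with $\delta_X(\varepsilon)\geq a\varepsilon^n$, $a>0$, for which almost every $r\times n$ matrix is sharp for every $r$, and the exponent $n$ cannot be lowered.

The lower bounds rest on the following result of Marstrand, Kaufman, and Mattila [9, Chap. 9].

PROJECTION THEOREM. *Let $F\subset\mathbb R^m$ be nonempty and compact. For almost every $\theta\in\mathbb R^m$, the set $\theta^TF\subset\mathbb R$ has dimension $\min\{1,\dim F\}$. If $F$ carries a probability measure $\nu$ with $\iint|x-y|^{-1}d\nu(x)\,d\nu(y)<\infty$, then $\theta^TF$ has positive length for almost every $\theta$.*

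*Remark.* We also use a consequence of the slicing inequality [9, Theorem 7.7]. If a subset of $\mathbb R^k\times\mathbb R^l$ has sections of dimension at least $\gamma>0$ over almost all points of $\mathbb R^k$, then its dimension is at least $k+\gamma$.

THEOREM 1. *Let $n\geq2$, $r\geq1$, and $m:=\min\{r,n-1\}$.*

(a) *If $X$ is strictly convex and $\int_0^1\varepsilon^m/\delta_X(\varepsilon)\,d\varepsilon<\infty$, then $\mathcal E_r(X)$ is not null.*

(b) *Let $\delta:(0,1]\to(0,\infty)$ be such that $\delta(\varepsilon)/\varepsilon^p$ is nondecreasing for some $p>2$, and*
$$\int_0^1\frac{\varepsilon^m}{\delta(\varepsilon)}\,d\varepsilon=\infty .$$
*Then there are a norm on $\mathbb R^n$ and a constant $a\in(0,\frac12]$, depending only on $n$, $m$, and $\delta$, such that $\delta_X(\varepsilon)\geq a\,\delta(a\varepsilon)$ and the closure of $\mathcal E_r(X)$ is null.*

THEOREM 2. *Let $n,r,m$ be as above and $q>m+1$. If $\delta_X(\varepsilon)\geq a\varepsilon^q$ for some $a>0$, then*
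$$\dim\mathcal E_r(X)\geq rn-1+\frac m{q-1}.$$
*There is such a space $X$ for which equality holds, both for $\mathcal E_r(X)$ and for its closure.*

*Proof of Theorem 1(a) and of the inequality in Theorem 2.* Write the first $m$ rows of $B$ as $A=(A',t)$, where $t\in\mathbb R^m$ is the last column. Fix all entries of $B$ except $t$, with $A'$ of rank $m$. The map
$$Tx:=\big(A'(x_1,\dots,x_{n-1})^T,\ x_n\big)$$
is onto $\mathbb R^{m+1}$. Let $Y$ be $\mathbb R^{m+1}$ with the quotient norm, and let $\sigma$ be surface measure on its unit sphere.

At $\sigma$-almost every $y$ the norm of $Y$ has a gradient $\xi(y)=(\lambda(y),\mu(y))\in\mathbb R^m\times\mathbb R$, and $\xi$ is continuous where it is defined. Lift such a $y$ to a unit vector $z$ with $Tz=y$, and put $f:=T^T\xi(y)$. Then $f^Tz=\|f\|_*=1$. If $y',z',f'$ is a second such triple and $\varepsilon=\|y-y'\|_Y>0$, then $\|z+z'\|\leq2-2\delta_X(\varepsilon)$. Hence
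$$(\xi(y)-\xi(y'))^T(y-y')=(1-f^Tz')+(1-f'^Tz)\geq4\delta_X(\varepsilon).$$
In particular $\xi$ is injective, so $\lambda$ has at most two zeros. There is therefore a compact set $G$ in the domain of $\xi$, with $\sigma(G)>0$, on which one component of $\lambda$, say $\lambda_1$, is nonzero and of constant sign. Set
$$\pi:=(\lambda_2,\dots,\lambda_m,\mu)/\lambda_1,\qquad F:=\pi(G)\subset\mathbb R^m.$$
On $G$ we recover $\xi$ by normalizing $\pm(1,\pi)$, so $\xi$ is a Lipschitz function of $\pi$. Thus, for some $a_0>0$,
$$|\pi(y)-\pi(y')|\geq a_0\,\delta_X(\varepsilon)/\varepsilon\qquad\text{for distinct }y,y'\in G,\quad\varepsilon=\|y-y'\|_Y.\tag{2}$$

Consider the closed set
$$H:=\{t\in\mathbb R^m:\ \lambda(y)^Tt=\mu(y)\text{ for some }y\in G\}.$$
Its section over $(t_2,\dots,t_m)$ is $\theta^TF$, where $\theta=(-t_2,\dots,-t_m,1)^T$. The conclusions of the Projection Theorem are unaffected by rescaling $\theta$, so they apply to almost every section.

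A ball of radius $\varepsilon$ has $\sigma$-measure $O(\varepsilon^m)$. Summing (2) over dyadic shells gives, for some constant $M$,
$$\iint_{G\times G}\frac{d\sigma(y)\,d\sigma(y')}{|\pi(y)-\pi(y')|}\leq M\int_0^1\frac{\varepsilon^m}{\delta_X(\varepsilon)}\,d\varepsilon .$$
So $H$ has positive measure under the hypothesis of Theorem 1(a). Under that of Theorem 2, (2) shows that $\pi^{-1}$ is Hölder of order $1/(q-1)$. Then $\dim F\geq m/(q-1)$, and $\dim H\geq m-1+m/(q-1)$.

We claim that for $t\in H$ the matrix $B$ belongs to $\mathcal E_r(X)$ after a change of sign of some rows. There are finitely many such changes, so Fubini's theorem and the slicing inequality then finish the proof.

Choose $y\in G$ with $\lambda(y)^Tt=\mu(y)$, and take $z,f$ as above. Then $f=A^T\lambda(y)$. Change the signs of rows so that $f$ is a nonnegative combination of the first $m$ rows. Take $c_j=0$ for $j\leq m$ and $c_j=1$ for $j>m$. For $x\in K$ we have $\|z-x\|\geq f^T(z-x)\geq1$. By strict convexity, $P_K(z)=\{0\}$.

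The vector $v:=(-t,1)$ satisfies $\xi(y)^Tv=0$. For $\tau>0$ choose $x_\tau$ with $Tx_\tau=\tau v$ and
$$\|z-x_\tau\|=\|y-\tau v\|_Y=1+o(\tau)\qquad(\tau\to0).$$
Then $Ax_\tau=0$ and $\|x_\tau\|\geq\tau\|v\|_Y$. Any cluster point $x$ of $x_\tau$ as $\tau\to0$ has $f^T(z-x)=\|z-x\|=1$, so $x=0$ by strict convexity. Consequently $x_\tau\in K$ for small $\tau$, and (1) fails at $z$ for every $\beta>0$. ∎

We turn to the examples, which are infinite sums of polyhedral norms. Let $\delta$ be as in Theorem 1(b), and put $\rho_j:=2^j\delta(2^{-j})$ for $j\geq0$. The hypotheses give
$$2^k\rho_{j+k}\leq2^{-(p-2)k}\rho_j\quad(j,k\geq0),\qquad\sum_j\frac{2^{-jm}}{\rho_j}=\infty .\tag{3}$$
In particular,
$$\rho_j\leq j^22^{-jm}\qquad\text{for infinitely many }j.\tag{4}$$

For each $k$, the series in (3) diverges on some residue class modulo $k$. Hence we can choose finite sets $N_1,N_2,\dots$ of positive integers such that $N_k$ lies in one class modulo $k$, $\sum_{j\in N_k}2^{-jm}/\rho_j\geq k$, and $\min N_k\geq k+\max N_{k-1}$ for $k\geq2$. Let $N$ be their union. Put $\Lambda_j:=k$ for $j\in N_k$ and $\Lambda_j:=0$ for $j\notin N$. Then $\Lambda_j\leq j$, $\Lambda_j\to\infty$ along $N$, and
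$$\Lambda_{j+k}\leq k\quad(j\in N,\ k\geq1),\qquad\sum_{j\in N}\frac{2^{-jm}}{\Lambda_j\rho_j}=\infty .\tag{5}$$

Let $D$ be the set of dyadic rationals in $(0,1)$. A point of $D$ has *level* $j$ if it is the midpoint of a dyadic interval of length $2^{-j}$. For $1\leq i\leq n$ and $s\in D$ of level $j$, take a weight
$$g_{i,s}\in[\rho_j,(1+\Lambda_j)\rho_j].$$
Below, $M$ denotes various constants independent of $j$ and of the weights. If $\Delta\subset(0,1)$ is an open dyadic interval of length $2^{-j}$ with midpoint $s_0$, then (3) and (5) yield
$$\sum_{s\in D\cap\Delta}g_{i,s}\leq M(j+1)\rho_j,\qquad\text{and}\qquad\sum_{s\in D\cap\Delta,\ s\neq s_0}g_{i,s}\leq M\rho_j\quad\text{if }j\in N.\tag{6}$$
For $\kappa\in[1,2]$, define the norm of $X$ by
$$\|x\|:=\kappa\|x\|_\infty+\sum_{i=1}^n\sum_{s\in D}g_{i,s}\max\{|x_i|,\ s\|x\|_\infty\}.\tag{7}$$
By (6) there is a constant $L$ with $\|x\|_\infty\leq\|x\|\leq L\|x\|_\infty$.

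LEMMA 1. *Every norm* (7) *satisfies $\delta_X(\varepsilon)\geq a\,\delta(a\varepsilon)$ with $a=1/(8L)$.*

*Proof.* Let $x,y$ be unit vectors with $\|x-y\|\geq\varepsilon$. Write $x=\alpha x'$ and $y=\alpha'y'$, where $\|x'\|_\infty=\|y'\|_\infty=1$ and $\alpha,\alpha'\geq1/L$. Since $\|x-y\|\leq2\|x'-y'\|/\|x'\|$, there is an $i$ with $|x_i'-y_i'|\geq\varepsilon/(2L)$.

Choose $j$ with $a\varepsilon<2^{-j}\leq2a\varepsilon$. A dyadic interval of length $2^{-j}$ lies between $x_i'$ and $y_i'$. Replacing $x,y$ by $-x,-y$ if necessary, we may assume that its midpoint $s$ is positive. The numbers $b:=\alpha(x_i'-s)$ and $b':=\alpha'(y_i'-s)$ have opposite signs and moduli at least $2^{-j-1}/L$.

Let $h(w):=\max\{|w_i|,s\|w\|_\infty\}$. From $\|x+y\|_\infty\leq\alpha+\alpha'$ and the identity $\max\{|u|,s\}=s+(u-s)_++(-u-s)_+$, where $u_+:=\max\{u,0\}$, we get
$$h(x)+h(y)-h(x+y)\geq b_++b'_+-(b+b')_+\geq2^{-j-1}/L .$$
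The other terms of (7) are subadditive. Therefore $2-\|x+y\|\geq\rho_j2^{-j-1}/L\geq\delta(a\varepsilon)/(2L)$. ∎

We next describe the dual sphere $S^*:=\{f:\|f\|_*=1\}$. Put
$$\varphi_i(u):=\sum_{s\in D}g_{i,s}\max\{|u|,s\},\qquad\chi_i(t):=\max_{|u|\leq1}\,(tu-\varphi_i(u)).$$
The function $\chi_i$ is even and Lipschitz. Since $\varphi_i$ is strictly convex on $[-1,1]$, the maximum is attained at a single point $u_i(t)$. Write $u(f):=(u_i(f_i))_{i=1}^n$.

On the cube $\|x\|_\infty\leq1$ we have $\|x\|\leq\kappa+\sum_i\varphi_i(x_i)$, with equality on its boundary. The equality gives
$$\sum_i\chi_i(f_i)\leq\kappa\quad\Longrightarrow\quad\|f\|_*\leq1.\tag{8}$$
If $f\in S^*$, then $f^Tx-\sum_i\varphi_i(x_i)\leq\kappa$ on the cube, with equality at any boundary point where $f^Tx=\|x\|$. Hence, for $f\in S^*$,
$$\sum_i\chi_i(f_i)=\kappa,\qquad\text{and}\qquad f^Tx=\|x\|\ \Longrightarrow\ x=\|x\|_\infty u(f).\tag{9}$$

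Let $C_i$ be the compact set of numbers $t=\pm\sum_{s\in\Gamma}g_{i,s}$, where $\Gamma$ is an initial segment of $D$, possibly empty or all of $D$. For such a $t$, termwise maximization gives $u_i(t)=\pm\sup\Gamma$, with $\sup\emptyset=0$, and
$$\chi_i(t)=-\sum_{s\notin\Gamma}s\,g_{i,s}=\chi_i(0)+\sum_{s\in\Gamma}s\,g_{i,s}.\tag{10}$$
The complement of $C_i$ consists of the open intervals $\pm\big(\sum_{s'<s}g_{i,s'},\sum_{s'\leq s}g_{i,s'}\big)$, $s\in D$, on which $u_i=\pm s$, and of two half-lines, on which $u_i=\pm1$. On each of these, $\chi_i$ is affine with nonzero rational slope $u_i$.

For $f\in S^*$ put $I(f):=\{i:f_i\in C_i\}$. By (10), $\chi_i\leq0$ on $C_i$, so (9) shows that $|I(f)|\leq n-1$. The next lemma takes the place of Hoffman's theorem.

LEMMA 2. *Let $X$ have the norm* (7), *and let the entries of $B$ be algebraically independent over $\mathbb Q$. Suppose that $|I(f)|<l$ whenever $f\in S^*$ is a linear combination of $l\leq m$ rows of $B$. Then $B$ is not in the closure of $\mathcal E_r(X)$.*

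*Proof.* Otherwise there are $B^\nu\to B$, polyhedra $K^\nu=\{x:B^\nu x\leq c^\nu\}$, and points $z^\nu\in X$, $x^\nu\in K^\nu$ such that
$$\|z^\nu-x^\nu\|<\|z^\nu-y^\nu\|+\nu^{-1}\|x^\nu-y^\nu\|,\qquad\nu=1,2,\dots,\tag{11}$$
where $y^\nu$ is the unique nearest point to $z^\nu$ in $K^\nu$. This forces $x^\nu\neq y^\nu$ and $z^\nu\notin K^\nu$. Put $w^\nu:=(x^\nu-y^\nu)/\|x^\nu-y^\nu\|$.

By separation and the theorems of Farkas and Carathéodory, there is $f^\nu\in S^*$ with $(f^\nu)^T(z^\nu-y^\nu)=\|z^\nu-y^\nu\|$ that is a nonnegative combination of at most $n$ rows of $B^\nu$ active at $y^\nu$. Pass to a subsequence along which the index set $J$ of these rows is fixed, $f^\nu\to f$, and $w^\nu\to w$. The submatrix $B_J$ has independent rows, so the coefficients converge too, and
$$f=B_J^T\lambda,\qquad\lambda\geq0,\qquad B_Jw\leq0,\qquad\|w\|=1.$$

Let $I:=I(f)$ and $u:=u(f)$. Take any sufficiently small $h\in\mathbb R^n$ with $h^Tu=0$ and $h_i=0$ for $i\in I$. For large $\nu$ and $i\notin I$, both $f_i^\nu$ and $f_i^\nu+h_i$ lie in the same complementary interval of $C_i$ as $f_i$. Thus
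$$\sum_i\chi_i(f_i^\nu+h_i)=\kappa+h^Tu=\kappa,\qquad h^Tu(f^\nu)=0.$$
By (8) and (9), $\|f^\nu+h\|_*\leq1$ and $h^T(z^\nu-y^\nu)=0$. It follows that
$$\|z^\nu-x^\nu\|\geq(f^\nu+h)^T(z^\nu-x^\nu)=\|z^\nu-y^\nu\|-\|x^\nu-y^\nu\|\,(f^\nu+h)^Tw^\nu .$$
Comparing with (11) and letting $\nu\to\infty$, we obtain $(f+h)^Tw\geq0$.

For $h=0$ this reads $\lambda^TB_Jw\geq0$. Hence $f^Tw=0$, and $w$ is annihilated by the rows with $\lambda_j>0$. Let $l$ be the number of these rows. As $w\neq0$, we have $l\leq m$, and so $|I|+1\leq l$.

Using $\pm h$, we now get $h^Tw=0$ for every $h$ as above. Therefore $w$ lies in the span of the $|I|+1$ independent rational vectors $e_i$, $i\in I$, and $\sum_{i\notin I}u_ie_i$, where the $e_i$ are the coordinate vectors. Apply $|I|+1$ of the $l$ rows to these vectors. The resulting determinant is a nonzero polynomial over $\mathbb Q$ in the entries of $B$, so it does not vanish. This gives $w=0$, a contradiction. ∎

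At the critical rate we need random weights. In the next lemma and its proof, $|Z|$ is the Lebesgue measure of a set $Z\subset\mathbb R$.

LEMMA 3. *Let $m\geq2$, and let the $g_{i,s}$ be independent and uniformly distributed on their (possibly degenerate) intervals. For each fixed $b\in\mathbb R^m$, the set*
$$Z(b):=\Big\{\sum_{i=1}^m\sum_{s\in\Gamma_i}(s+b_i)g_{i,s}:\ \Gamma_1,\dots,\Gamma_m\text{ initial segments of }D\Big\}$$
*is almost surely null.*

*Proof.* For a closed dyadic cube $Q=Q_1\times\dots\times Q_m\subset[0,1]^m$, define the compact set $Z_Q$ in the same way, with $\Gamma_i$ an initial segment of $D\cap\operatorname{int}Q_i$. Let $(s_1,\dots,s_m)$ be the center of $Q$. Label its children $Q^\eta$, $\eta\in\{0,1\}^m$, with $\eta_i=1$ indicating the right half of $Q_i$. Then
$$Z_Q=\bigcup_\eta\Big(Z_{Q^\eta}+\sum_i\eta_i\tau_i\Big),\qquad\tau_i:=\sum_{s\in D\cap\operatorname{int}Q_i,\ s\leq s_i}(s+b_i)g_{i,s}.\tag{12}$$

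At most $2m\,2^{j(m-1)}$ cubes of side $2^{-j}$ have $-b_i\in Q_i$ for some $i$. By (6), they contribute at most $M2^{j(m-1)}(j+1)\rho_j$ to $|Z(b)|$, and this tends to $0$ along the sequence in (4). So it suffices to prove that $\mathbb E|Z_{Q^*}|=0$ for each cube $Q^*$ with $-b_i\notin Q_i^*$ for all $i$. Fix such a cube, of side $2^{-j_0}$. Constants may now depend on $b$ and $Q^*$.

For $j\geq j_0$, let $\alpha_j$ be the maximum of $\mathbb E|Z_Q|$ over the dyadic cubes $Q\subset Q^*$ of side $2^{-j}$. By (12), $\alpha_j\leq2^m\alpha_{j+1}$. We improve this for large $j\in N$ by estimating the overlap of two sets in (12).

Given such a $Q$, choose $\eta$ so that the numbers $\gamma_i:=(2\eta_i-1)(s_i+b_i)$ are not all of one sign. This is possible because $m\geq2$. Let $Z'$ and $Z''$ be the sets belonging to $Q^\eta$ and to the opposite child. They involve disjoint families of weights, so they are independent. Write $g_{i,s_i}=\rho_j+\Lambda_j\rho_jU_i$, with $U_i$ uniform on $[0,1]$. The relative shift of $Z'$ and $Z''$ in (12) is
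$$\zeta=\Lambda_j\rho_j\sum_i\gamma_iU_i+R .$$
Here $(R,Z',Z'')$ is independent of $(U_1,\dots,U_m)$. By (6), $R$, $Z'$, and $Z''$ all lie in $[-M\rho_j,M\rho_j]$.

The density of $\sum_i\gamma_iU_i$ is a convolution of at least two uniform densities. It is jointly continuous in $\gamma$ and its argument, and positive at $0$ because the signs are mixed. The $|\gamma_i|$ stay in a compact subset of $(0,\infty)$. Hence this density is at least $a_0$ on $[-a_0,a_0]$, for some $a_0>0$ independent of $j$ and $Q$.

Since $\Lambda_j\to\infty$ along $N$, for large $j\in N$ the density of $\zeta$, given $(R,Z',Z'')$, is at least $a_0/(\Lambda_j\rho_j)$ on $Z''-Z'$. Integrating gives
$$\mathbb E|(Z'+\zeta)\cap Z''|\geq\frac{a_0e'e''}{\Lambda_j\rho_j},\qquad e':=\mathbb E|Z'|,\quad e'':=\mathbb E|Z''|,$$
and therefore
$$\mathbb E|Z_Q|\leq(2^m-2)\alpha_{j+1}+e'+e''-\frac{a_0e'e''}{\Lambda_j\rho_j}.$$
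By (6), $\alpha_{j+1}\leq2M\rho_j$. So for large $j\in N$ the right side increases with each of $e',e''\in[0,\alpha_{j+1}]$, and we may replace both by $\alpha_{j+1}$. Thus the nondecreasing sequence $\omega_j:=2^{jm}\alpha_j$ satisfies
$$\omega_{j+1}-\omega_j\geq a_04^{-m}\,\frac{2^{-jm}}{\Lambda_j\rho_j}\,\omega_{j+1}^2\qquad\text{for large }j\in N.$$
If $\omega_{j_0}$ were positive, (5) would give
$$\frac1{\omega_{j_0}}\geq\sum_{j\geq j_0}\Big(\frac1{\omega_j}-\frac1{\omega_{j+1}}\Big)\geq\sum_{j\geq j_0}\frac{\omega_{j+1}-\omega_j}{\omega_{j+1}^2}=\infty .$$
Hence $\omega_{j_0}=0$. ∎

*Proof of Theorem 1(b) and of equality in Theorem 2.* We use the norm (7), whose modulus is estimated in Lemma 1. The matrices with algebraically dependent entries lie in countably many algebraic hypersurfaces, a set of dimension $rn-1$.

By Lemma 2, any other matrix in the closure of $\mathcal E_r(X)$ has $l\leq m$ rows whose span contains some $f\in S^*$ with $k:=|I(f)|\geq l$. Put $I:=I(f)$. By (9), there are nonzero rationals $u_i$, $i\notin I$, such that
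$$\sum_{i\in I}\chi_i(f_i)+\sum_{i\notin I}\big(u_if_i-\varphi_i(u_i)\big)=\kappa,\qquad(f_i)_{i\in I}\in C_I:=\prod_{i\in I}C_i.\tag{13}$$
There are countably many choices of the row indices, of $I$, and of these rationals, so we may treat one choice at a time.

Since $k\leq n-1$, we can solve (13) for one $f_i$ with $i\notin I$. Its solutions thus form a Lipschitz image of $C_I\times\mathbb R^{n-k-1}$. Since $f\neq0$, one of the $l$ rows is a linear combination of $f$ and the other $l-1$. The matrices in question are therefore covered by finitely many locally Lipschitz images of
$$C_I\times\mathbb R^{n-k-1}\times\mathbb R^l\times\mathbb R^{(r-1)n}.$$

By (6), each $C_i$ is covered by $2^{j+1}$ intervals of length $M(j+1)\rho_j$. Suppose that $0<\gamma<1$ and that $\rho_j\leq Mj^22^{-j/\gamma}$ for infinitely many $j$. Then $\dim C_I\leq k\gamma$, and our set of matrices has dimension at most
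$$rn-1+l-k(1-\gamma)\leq rn-1+m\gamma,\tag{14}$$
with strict inequality unless $k=l=m$.

By (3) we may always take $\gamma=1/(p-1)$. For $\delta(\varepsilon)=\varepsilon^q$ and $p=q$, this completes the proof of Theorem 2. It also proves Theorem 1(b) for $m=1$. In these cases the weights and $\kappa$ are arbitrary within their intervals.

Now let $m\geq2$. By (4) we may take $\gamma=1/m$, so (14) gives a null set unless $k=l=m$. In that remaining case, let $A$ be the $m\times n$ matrix of the chosen rows. For almost every $A$, the columns indexed by $I$ are independent. On the row space of such an $A$ we have
$$\sum_{i\notin I}u_if_i=\sum_{i\in I}b_if_i,$$
where $b$ depends on $A$, $I$, and the $u_i$, but not on the weights or on $\kappa$. By (10), if (13) has a solution in this row space, then $\kappa$ belongs to a translate of one of the $2^m$ sets $Z((\pm b_i)_{i\in I})$, formed with the weights indexed by $I$. The translation does not depend on $\kappa$.

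Choose the weights as in Lemma 3, and choose $\kappa$ independently and uniformly in $[1,2]$. For each fixed $A$ as above, Lemma 3 shows that with probability one (13) has no solution in the row space of $A$. The triples $(A,g,\kappa)$ for which there is a solution form a relatively closed set, since the signs and initial segments range over a compact space and all series converge uniformly. Fubini's theorem now yields weights and a number $\kappa$ such that, for each of the countably many choices of $I$ and $(u_i)$, only a null set of matrices $A$ admits a solution. This selection involves $r$ only through $m$, and for the resulting norm the closure of $\mathcal E_r(X)$ is null. ∎

*Remarks.* For $m\geq2$, Theorem 1 shows that a bound $\delta_X(\varepsilon)\geq a\varepsilon^q$ is compatible with $\mathcal E_r(X)$ being null exactly when $q\geq m+1$. A lower bound of order $\varepsilon^{m+1}\log(1/\varepsilon)$ near $0$ is still compatible with it, whereas one of order $\varepsilon^{m+1}\log^{1+\eta}(1/\varepsilon)$, $\eta>0$, is not. For $m=1$ the condition is $q>2$. Indeed, if $q\leq2$, then $\pi^{-1}$ is Lipschitz by (2), so $H=F$ has positive length.

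In the lower bounds, (1) fails at a single $c$ and a single $z$. Both theorems therefore remain true if $\beta$ may depend on $c$ and $z$. They place no restriction on Lipschitz continuity alone, which holds for the Euclidean norm.

The exceptional set can be empty only for a polyhedral space. This is a short consequence of a theorem of Klee, and we do not claim it as new. If $\mathcal E_r(X)=\emptyset$, then repeating a row shows that (1) holds for all half-spaces. This means that on each supporting hyperplane of the unit ball, $\|w\|-1$ is at least a positive multiple of the distance from $w$ to the face of contact. That property passes to quotients. In a plane it fails along the one-sided tangent at any point where extreme points accumulate from that side. So every two-dimensional linear image of the unit ball is a polygon, and Klee [3] proved that a convex body with this property is a polytope.

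Strong uniqueness goes back to Newman and Shapiro [10], and Li's theorem [7] is the result closest to ours. Wulbert [13] observed that strong uniqueness from a nontrivial subspace is impossible in a smooth space. For uniformly convex spaces the literature studies weaker inequalities, in which the last term of (1) is of higher order; see the survey [6]. Inequalities of order two for complex polytope norms are studied by Kobos and Lewicki [5]. Uniqueness alone, for almost all subspaces, is a question about the directions of segments on the unit sphere. It belongs with the theorem of Ewald, Larman, and Rogers [1]; for polyhedral spaces see also [4]. We know of no earlier result relating the modulus of convexity to the size of the set of matrices for which (1) fails.

Several ingredients have precedents. The dual ball of (7) is smooth and has a thin set of extreme points, as does the convex hull of a typical compact set in the work of Wieacker [12]. Peres and Solomyak [11] used random Cantor sets to find the sharp integral condition on a Hausdorff gauge that forces almost all projections to have positive length. Lemma 3 follows their idea of randomizing at selected scales, but needs its own proof because our sets must come from the supporting functionals of a norm. Its quadratic recursion is the one familiar from critical branching processes and percolation on trees (cf. [8]).
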